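# Unbiased Private Evolution via Clockwise Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private Evolution (PE) generates differentially private (DP) synthetic data by letting private samples vote for their nearest neighbors among the outputs of a foundation model. We ask which distance functions make this vote leave a *correct* population unchanged in law. Among distances without ties, we find them all: one must place the samples on a circle and measure distance *clockwise*. No symmetric distance works, and neither does any continuous function of embeddings.

Clockwise voting also repairs incorrect populations. With a Poisson population size, the noiseless vote satisfies an exact Pythagorean identity, so it never increases the KL divergence to the private distribution. This gives dimension-free guarantees over many private iterations. When the circle follows a tour through generated samples, one vote approximates the private distribution in *total variation*, at a nearly minimax rate for Lipschitz density ratios. Noiseless voting with any metric has worst-case error at least 0.1, however large the population.

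## 1 Introduction

Private Evolution (Lin et al., 2024) needs only sampling access to a foundation model. Each private sample votes for its nearest candidate, parents are drawn from a noisy histogram of the votes, and an API varies the parents. The distance function is an input to the algorithm. In practice it is the $\ell_2$ distance between embeddings.

Existing theory studies how PE moves a wrong population toward the private data in Wasserstein distance. It does not determine what happens once the population has the right distribution. A vote that distorts such a population introduces an error that more private data cannot remove. This leads to our question:

> *Which distance functions make the private distribution a fixed point of the vote?*

Our contributions are as follows.

**(1) A classification (§5.1).** A tie-free distance is unbiased if and only if it ranks candidates clockwise on a circle. Such a distance remains exactly unbiased for every population size, noise level and threshold.

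**(2) Guarantees under distribution shift (§5.2).** A clockwise vote decreases KL divergence by an explicit amount. We use this to control PE over many iterations, with finite populations and DP noise.

**(3) Total variation rates (§5.3).** For any model of intrinsic dimension $k\ge2$ and any Lipschitz density ratio, one vote attains error $\tilde O((n\epsilon)^{-1/(k+1)})$ from $n$ private samples. No DP algorithm has a better exponent. We also show what unbiasedness costs in high dimension.

## 2 Background and Related Work

**Differential privacy.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in A]\le e^\epsilon\Pr[\mathcal M(S')\in A]+\delta$ for every event $A$ whenever $S$ and $S'$ differ by adding or removing a sample.

**Theory of PE.** Lin et al. (2024) prove convergence for duplicated data, and ask whether PE degrades as self-consuming generative models do. González et al. (2025) prove Wasserstein convergence for arbitrary bounded data. McMillan et al. (2026) obtain rates governed by intrinsic dimension. They also show that selection can lose clusters, and they change the selection step that follows the histogram. The bias studied here is already present in the expected votes.

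**Nearest neighbor bias.** In high dimension, a few *hubs* are the nearest neighbors of many points (Newman et al., 1983; Radovanović et al., 2010). For fixed regular densities in fixed dimension, the bias vanishes asymptotically (Sharpnack, 2019). The closest idea to ours comes from stationary point processes. There, bijective point shifts preserve the Palm distribution. Moving to the next point on a line is such a shift, while moving to the nearest point is not (Thorisson, 2000; Heveling and Last, 2005). The easy direction of our classification is a version of this fact. To our knowledge, the converse is new.

**Other ingredients.** Boedihardjo et al. (2024) use tours to construct private measures. Our tour is the sampling construction of Shmoys and Talwar (2008). Hong et al. (2022) and Yu et al. (2024) let private samples vote for clusters of public or generated samples, which resemble our anchor cells. Our KL identity has the form of Csiszár's (1975) identity for information projections.

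## 3 Unbiased Voting

### 3.1 Motivation

Suppose the model and the private distribution are the *same* equal mixture of two classes, $\mathcal N(0,I_m)$ and $\mathcal N(0,2I_m)$. Independent samples with variances $v,v'$ satisfy $\|x-z\|^2/m\to v+v'$. As $m\to\infty$ with the sample sizes fixed, every voter therefore prefers the first class. With $N$ candidates, the second class receives no votes with probability $1-2^{-N}-o(1)$.

In the implementation of Lin et al., variations inherit their parent's class label. So noiseless PE permanently deletes half of a perfect model in one iteration.

### 3.2 Problem Formulation

**The vote.** Let the private samples $x_1,\dots,x_n\sim\mu$ and the candidates $z_1,\dots,z_N\sim q$ be independent points of a space $\Omega$. A *distance* is any measurable function $d:\Omega^2\to\mathbb R$. Let $c_i$ count the private samples $x$ for which $z_i$ minimizes $d(x,\cdot)$. For $\sigma,H\ge0$, PE computes
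$$h_i=(c_i+\sigma\xi_i-H)_+,\qquad P=\frac{\sum_i h_i\delta_{z_i}}{\sum_i h_i},$$
where the $\xi_i$ are independent standard Gaussians. If all $h_i$ vanish, $P$ is uniform on the candidates.

A *parent* is a draw $W\sim P$. The vote **preserves** $\mu$ if $q=\mu$ implies $W\sim\mu$. When $\sigma=H=0$, the parent has the law of a single voter's choice.

**Unbiasedness.** The distance is chosen before $\mu$ is known, so it should preserve a range of distributions. Fix any reference probability measure $\nu$. We call $d$ *unbiased* if it preserves every $\mu\ll\nu$. We call it *tie-free* if $d(x,y)\ne d(x,z)$ for $\nu^3$-almost every $(x,y,z)$.

### 3.3 Scope of This Work

RANDOM_API draws from a distribution $\pi$, and VARIATION_API is a Markov kernel $K$. Privacy holds for all datasets, while utility assumes i.i.d. private data. Except in Thm. 3, utility concerns the marginal law of a synthetic sample, as in private sampling (Raskhodnikova et al., 2021).

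## 4 Clockwise PE

**Distance function.** For a map $\psi:\Omega\to[0,1)$, define
$$d_\psi(x,z)=(\psi(z)-\psi(x))\bmod 1.$$
Each voter walks clockwise and votes for the first candidate it meets. We call $d$ **clockwise** if, for some $\psi$ whose law under $\nu$ has no atoms,
$$d(x,y)<d(x,z)\iff d_\psi(x,y)<d_\psi(x,z)\qquad\text{for }\nu^3\text{-a.e. }(x,y,z).$$

**Choosing the circle.** Thms. 1–3 allow any such $\psi$. To make votes local in a pseudometric $\rho$, such as an embedding distance, we use Alg. 1.

> **Algorithm 1: Tour distance**
> 1. Draw anchors $a_1,\dots,a_N$ from RANDOM_API, independently of the candidates.
> 2. Renumber them in the depth-first order of a minimum spanning tree under $\rho$.
> 3. Give every private or generated sample $x$ an independent uniform tag $\tau_x\in[0,1)$.
> 4. Let $j(x)$ be the smallest index of an anchor nearest to $x$.
> 5. Return $d_\psi$, where $\psi(x)=(j(x)-1+\tau_x)/N$.

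We regard the tag as part of the sample, so the law of $\psi$ has no atoms.

**Population size.** Some results draw $N$ from $\mathrm{Poi}^+(\lambda)$, the Poisson distribution conditioned to be positive. We take $\lambda\ge1$, so that $\mathbb EN=\lambda/(1-e^{-\lambda})\le1+\lambda\le2\lambda$.

**Iteration.** Fix $\psi$ and start from $q_0=\pi$. At iteration $t$, draw $\mathrm{Poi}^+(\lambda)$ independent candidates from $q_t$ and vote to obtain $P_t$. Then set
$$q_{t+1}=(1-\eta)P_tK+\eta\pi,\qquad 0<\eta\le\tfrac12.$$
Thus a new candidate is a variation of a parent, except that with probability $\eta$ it is a fresh sample. All iterations use the same private data.

### 4.1 Privacy Analysis

Given the anchors and tags, adding a private sample changes one count by one. The analysis of Lin et al. therefore applies unchanged. For $\epsilon<1$, taking $\sigma=\sqrt{2T\log(1.25/\delta)}/\epsilon$ makes $T$ iterations $(\epsilon,\delta)$-DP, including all API queries.

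## 5 Results

All proofs are in App. A.

### 5.1 No Distribution Shift

**Theorem 1.** *For a tie-free distance $d$, the following are equivalent.*

- *(a) For some $N\ge2$, the vote with $\sigma=H=0$ preserves every $\mu$ with $\frac12\le d\mu/d\nu\le2$.*
- *(b) $d$ is clockwise.*
- *(c) For all $N,n,\sigma,H$, the vote preserves every $\mu\ll\nu$.*

*These conditions fail if $d$ is symmetric. They also fail if $d(x,z)=F(\Phi(x),\Phi(z))$ with $\Phi:\Omega\to\mathbb R^m$ measurable and $F$ continuous.*

The last statement covers every embedding network. It also covers the lookahead distance of Lin et al. with exact mean embeddings, since these can be appended to $\Phi$.

The idea of the proof is that unbiasedness forces the nearest neighbor map on $N+1$ points to be a permutation. These permutations must be consistent when points are deleted, and this forces a cyclic order.

### 5.2 Distribution Shift

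A distance that is harmless for correct populations turns out to help incorrect ones.

**Theorem 2.** *Suppose $\mathrm{KL}(\mu\|q)<\infty$ and the law of $\psi$ under $q$ has no atoms. Let $q'$ be the law of a parent under $d_\psi$, with $N\sim\mathrm{Poi}^+(\lambda)$ and $\sigma=H=0$. Then*
$$\mathrm{KL}(\mu\|q)=\mathrm{KL}(\mu\|q')+\mathrm{KL}(q'\|q).$$

No smoothness or large-population limit is involved. The identity also controls the random, private iteration of §4. Let $\Delta(q,\mu)$ be the supremum of $|q(\psi\in A)-\mu(\psi\in A)|$ over arcs $A$ of the circle.

**Theorem 3.** *Suppose the law of $\psi$ under $\pi$ has no atoms, $\mu\le\kappa\pi$, and $\mu K=\mu$. Suppose each $K(z,\cdot)$ has a density $\phi_z$ with respect to $\pi$, with $\int\phi_z^2\,d\pi\le M$. Put*
$$\zeta=\frac{2\kappa}{\eta}\left(\frac\kappa\eta\sqrt{\frac M\lambda}+\frac{\lambda}{\sqrt n}+\frac{\lambda(\sigma+H)}{n}\right).$$
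*Then, for every $T\ge1$,*
$$\mathbb E\,\mathrm{KL}(\mu\|q_T)\le\mathrm{KL}(\mu\|\pi)+\frac\zeta\eta,$$
$$\frac1T\sum_{t<T}\mathbb E\,\Delta(q_t,\mu)\le\sqrt{\Big(\frac1T+\eta\Big)\log\kappa+\zeta}+\frac{\kappa}{\eta\lambda}.$$

The condition $\mu K=\mu$ says that variation does not itself distort the private distribution. We check two examples in App. A.3.

**A perfect diffusion model.** Let $\mu=\pi$ live on a Euclidean set of diameter $D$. Let $K$ add $\mathcal N(0,s^2I)$ noise and sample the exact posterior, which idealizes SDEdit. Then $\kappa=1$ and $M\le e^{D^2/s^2}$. The KL bound depends on $T$ only through $\sigma$.

**Label shift.** Let $\pi$ have $M$ equally likely classes, let $K$ regenerate within a class, and let $\mu$ be any mixture of the classes. Then $\kappa=M$ is valid in every dimension. If $\psi$ is built from the model's class posterior, the image laws satisfy $\mathrm{TV}(q_t,\mu)\le\sqrt{M\Delta(q_t,\mu)/2}$. So a uniformly random iterate has expected error at most $\alpha$, with $n,\lambda,T$ polynomial in $M,1/\alpha,1/\epsilon$ and $\log(1/\delta)$. This setting includes the example of §3.1.

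### 5.3 Total Variation Rates and Comparisons to the State of the Art

For independent $a_0,a_1,\ldots\sim\pi$, let $\rho_j=\mathbb E\min_{1\le i\le j}\rho(a_0,a_i)$ and $\bar\rho_N=\frac1N\sum_{j=1}^N\rho_j$.

**Theorem 4.** *Let $\pi$ be arbitrary and $\mu\ll\pi$. Vote once on $N$ candidates from $\pi$, using Alg. 1. For every function $f$ that is $\Lambda$-Lipschitz under $\rho$,*
$$\mathrm{TV}(\mathrm{Law}(W),\mu)\le\Big\|\frac{d\mu}{d\pi}-f\Big\|_{L^1(\pi)}+2\Lambda\bar\rho_N+\frac{N(\sigma+H)}n .$$
*In particular:*

- *(a) On a bounded separable metric space, the error tends to zero for every $\mu\ll\pi$ when $N\to\infty$ and $N(\sigma+H)/n\to0$.*
- *(b) Let $k\ge2$. Suppose that for each $0<t\le D$, the space splits into at most $(D/t)^k$ measurable sets of diameter at most $t$. If $d\mu/d\pi$ is $\Lambda$-Lipschitz, $H=0$, $0<\sigma\le n$ and $N=\lceil(n/\sigma)^{k/(k+1)}\rceil$, the error is at most $(8\Lambda D+2)(\sigma/n)^{1/(k+1)}$.*

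The guarantees of González et al. and McMillan et al. control Lipschitz functions of the embedding. Thm. 4 controls every bounded function of the sample and needs no assumption on the variation API. The settings differ: they treat fixed datasets and do not assume $\mu\ll\pi$. Part (a) of the next theorem shows that no analysis of metric voting can give Thm. 4. Part (b) shows that our exponent is optimal.

**Theorem 5.**

- *(a) There is a universal $N_0$ with the following property. Let $N\ge N_0$, and let $d$ be a distance on an infinite set with $d(x,x)<d(x,y)$ for $y\ne x$, ties being broken by a fixed order of the set. Then some finitely supported $q=\mu$ has $\mathrm{TV}(\mathrm{Law}(W),\mu)\ge0.1-N(\sigma+H)/n$.*
- *(b) Let $\pi$ be uniform on $([0,1]^k,\ell_\infty)$, with $k\ge2$, $1/n\le\epsilon\le1$ and $\delta\le1/(60n)$. Every $(\epsilon,\delta)$-DP algorithm that outputs one sample has total variation error $\Omega_k((n\epsilon)^{-1/(k+1)})$ for some $\mu$ with an $8$-Lipschitz density.*

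**The cost of unbiasedness.** Let $q=\mu=\mathcal N(0,I_m)$, and let $Z$ be the choice of a voter $X$. If the private mean shifts by a small $\theta$, the mean of $Z$ shifts by $\mathbb E[ZX^\top]\theta$ to first order. So $\mathbb E\langle X,Z\rangle$ is the response of the vote, summed over directions.

**Theorem 6.** *Every clockwise distance with $N\sim\mathrm{Poi}^+(\lambda)$ has $\mathbb E\langle X,Z\rangle\le2\log(1+\lambda)$. Euclidean voting with $N=2$ has $\mathbb E\langle X,Z\rangle=\Theta(\sqrt m)$.*

## 6 Limitations and Future Work

**Algorithms.** (1) By Thm. 6, clockwise voting responds more weakly than Euclidean voting to generic high-dimensional shifts. A natural schedule would use Euclidean votes early and clockwise votes late. We have not analyzed it. (2) Thm. 1 concerns distance functions. Rules that inspect the whole population, such as matchings, may escape this trade-off. (3) Thm. 3 needs $\mu K=\mu$, and $M$ can be very large for small variation degrees.

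**Applications.** We ran no experiments and did not optimize constants. How much diversity real pipelines lose to voting bias remains to be measured.

## References

- Boedihardjo, Strohmer, Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Relat. Fields*, 2024.
- Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- González, Fanti, Ramdas. Private Evolution converges. *NeurIPS*, 2025.
- Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.
- Heveling, Last. Characterization of Palm measures via bijective point-shifts. *Ann. Probab.*, 2005.
- Hong, Lyu, Zhou, Spranger. Outsourcing training without uploading data via efficient collaborative open-source sampling. *NeurIPS*, 2022.
- Last, Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
- Lin, Gopi, Kulkarni, Nori, Yekhanin. Differentially private synthetic data via foundation model APIs 1: Images. *ICLR*, 2024.
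- Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- McMillan, Talwar, Zhou. Understanding Private Evolution as learning-augmented clustering. arXiv:2609.36678, 2026.
- Newman, Rinott, Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.*, 1983.
- Radovanović, Nanopoulos, Ivanović. Hubs in space. *JMLR*, 2010.
- Raskhodnikova, Sivakumar, Smith, Swanberg. Differentially private sampling from distributions. *NeurIPS*, 2021.
- Sharpnack. On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408, 2019.
- Shmoys, Talwar. A constant approximation algorithm for the a priori traveling salesman problem. *IPCO*, 2008.
- Thorisson. *Coupling, Stationarity, and Regeneration*. Springer, 2000.
- Yu, Kairouz, Oh, Xu. Privacy-preserving instructions for aligning large language models. *ICML*, 2024.

## A Proofs of the Theorems

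We use two facts throughout.

**Uniform coordinates.** Suppose the law of $\psi$ under $q$ has a continuous distribution function $F_q$. Then $u=F_q\circ\psi$ is uniform under $q$. Independent points with laws $\ll q$ almost surely have the same cyclic order under $u$ as under $\psi$.

**Noise.** Given the candidates and counts,
$$\mathbb E\,\mathrm{TV}\Big(P,\sum_i\frac{c_i}n\delta_{z_i}\Big)\le\frac{N(\sigma+H)}n.\tag{1}$$
Indeed, $|h_i-c_i|\le\sigma|\xi_i|+H$, and $\big\|h/\|h\|_1-c/n\big\|_1\le2\|h-c\|_1/n$. So the total variation is at most $\|h-c\|_1/n$. This last bound also holds when $h=0$.

### A.1 Proof of Thm. 1

Clearly (c) implies (a).

**(b) implies (c).** Use uniform coordinates for $q=\mu$, and fix $i$. Given $z_i$, the offsets $u(\cdot)-u(z_i)\bmod1$ of the other candidates and of the private samples are i.i.d. uniform. Hence they are independent of $z_i$. They determine all the counts, so the index $J$ of the parent is independent of $z_i$. Therefore
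$$\Pr[W\in A]=\sum_i\Pr[J=i]\,\mu(A)=\mu(A).$$

**(a) implies (b).** Within a finite set of points, write $a\to b$ if $b$ minimizes $d(a,\cdot)$ among the points other than $a$.

*Step 1: on $N+1$ points, the arrows form a permutation.* Let $I(y_0,\dots,y_N)$ count the arrows into $y_0$. For i.i.d. $y_j\sim\mu$ and bounded $g_0$, exchangeability gives
$$\mathbb E g_0(W)=\sum_{j\ge1}\mathbb E\big[g_0(y_j)\mathbf 1\{y_0\to y_j\}\big]=\mathbb E[g_0(y_0)I].$$
Apply this to $g_0/f$, where $f=d\mu/d\nu\in[\frac12,2]$. By (a),
$$\int g_0(y_0)\,(I-1)\prod_{j=1}^Nf(y_j)\,d\nu^{N+1}=0.$$
We now polarize, as in Halmos (1946). Take $f$ proportional to $1+\sum_{j=1}^Nt_jg_j$, with bounded $g_j$ and small $t_j$. After clearing the normalizer, the integral is a polynomial in $t$ that vanishes near zero. Since $I$ is symmetric in $y_1,\dots,y_N$, the coefficient of $t_1\cdots t_N$ gives
$$\int(I-1)\prod_{j=0}^Ng_j(y_j)\,d\nu^{N+1}=0.$$
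The $g_j$ are arbitrary, so $I=1$ almost everywhere.

*Step 2: on many points, the arrows form one cycle.* Draw $s\ge2N$ i.i.d. points from $\nu$. Almost surely, the arrows form a permutation on every subset of size at least $N+1$. Otherwise two arrows would share a head, and they would still do so in an $(N+1)$-subset containing the three points involved.

Consider a subset of size at least $N+2$ with $a\to b\to c$, and delete $b$. Only the arrow from $a$ changes, and only $c$ loses its incoming arrow. So the new arrow is $a\to c$. In particular $c\ne a$, so such a subset has no 2-cycle.

Suppose the $s$ points had several cycles. The shortest has length at most $s/2$. Delete its points until two remain. This leaves a 2-cycle in a set of size at least $s/2+2\ge N+2$, a contradiction.

*Step 3: the cycle determines the rankings.* Delete the successors of $a$ one at a time. By Step 2, the $j$-th nearest point to $a$ is its $j$-th successor for all $j\le s-N$. So $a$ ranks two points in cycle order unless both are among its last $N-1$ successors.

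Call four points *consistent* if they can be placed on a circle so that each ranks the other three clockwise. Four distinct points chosen uniformly from the $s$ are consistent with probability $1-O(N/s)$. They are also i.i.d. from $\nu$. Letting $s\to\infty$ shows that $\nu^4$-almost every quadruple is consistent.

By Fubini's theorem, there is a point $o$ such that $d(o,\cdot)$ has an atomless law and $(o,x,y,z)$ is consistent for almost every $(x,y,z)$. Put $\psi(x)=1/(1+e^{-d(o,x)})$. In a consistent placement, $x,y,z$ follow $o$ in order of increasing $\psi$. Hence $x$ ranks $y$ and $z$ as $d_\psi$ does.

**The last two claims.** A clockwise distance satisfies
$$\big(d(x,y)-d(x,z)\big)\big(d(y,x)-d(y,z)\big)<0\quad\text{a.e.}$$
If $d$ is symmetric, the closest pair of a triple violates this. If $d=F(\Phi,\Phi)$ with $F$ continuous, the weak inequality for $F$ extends to all triples in the support of the law of $\Phi$. Taking the first two points equal gives $F(a,b)=F(a,a)$ throughout the support. Then $d$ is not tie-free. ∎

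### A.2 Proof of Thm. 2

Use uniform coordinates for $q$. Let $r$ be the density of $u(X)$ for $X\sim\mu$, extended periodically.

The candidates form a Poisson process of intensity $\lambda q$, conditioned to be nonempty. A candidate at offset $t$ from the voter wins exactly when the arc between them is empty. By the Mecke formula (Last and Penrose, Thm. 4.1), the choice of a voter $x$ has density $w(u(z)-u(x)\bmod 1)$ with respect to $q$, where
$$w(t)=\frac{\lambda e^{-\lambda t}}{1-e^{-\lambda}},\qquad0\le t<1.$$
Thus $dq'/dq=g\circ u$, with
$$g(v)=\int_0^1w(t)r(v-t)\,dt=\lambda\int_{-\infty}^ve^{-\lambda(v-s)}r(s)\,ds.$$
The function $g$ is periodic, absolutely continuous, and bounded away from $0$ and $\infty$. Almost everywhere,
$$g'=\lambda(r-g).\tag{2}$$
By periodicity,
$$\int_0^1(r-g)\log g=\frac1\lambda\int_0^1(g\log g-g)'=0.$$
Hence $\mathrm{KL}(\mu\|q)-\mathrm{KL}(\mu\|q')=\int r\log g=\int g\log g=\mathrm{KL}(q'\|q)$. ∎

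### A.3 Proof of Thm. 3

Given the private data and all earlier iterations, the candidates are i.i.d. from $q_t$. We have $\eta\pi\le q_t\ll\pi$, so $d\mu/dq_t\le\kappa/\eta$.

Let $p_i$ be the $\mu$-mass of the arc of voters who would choose $z_i$, and let $P^*=\sum_ip_i\delta_{z_i}$. The conditional mean of $P^*$ is the measure $q_t'$ of Thm. 2.

*Step 1: error from the private data.* Let $U$ be the uniform distance between the empirical and true distribution functions of $\psi(x_1),\dots,\psi(x_n)$. Massart's inequality $\Pr[U>s]\le2e^{-2ns^2}$ gives $\mathbb EU\le1/\sqrt n$. Every arc satisfies $|c_i/n-p_i|\le2U$, and $N$ is independent of $U$. With (1),
$$\mathbb E\,\mathrm{TV}(P_t,P^*)\le2\lambda\Big(\frac1{\sqrt n}+\frac{\sigma+H}n\Big).\tag{3}$$

*Step 2: error from the finite population.* Let $\Pi$ be an unconditioned Poisson process of intensity $\lambda q_t$. Let $\bar F$ be the $\pi$-density of $q_t'K$. Put $F(\Pi)=\sum_ip_i\phi_{z_i}$ for nonempty $\Pi$, and $F(\emptyset)=\bar F$. Then $\mathbb EF=\bar F$.

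The Poisson Poincaré inequality (Last and Penrose, Thm. 18.7) states that a square-integrable functional $G$ satisfies
$$\operatorname{Var}G\le\lambda\int\mathbb E\big(G(\Pi+\delta_z)-G(\Pi)\big)^2\,q_t(dz).$$
Adding $z$ moves a weight $p$ from another density to $\phi_z$. Both densities are nonnegative with squared $L^2(\pi)$ norm at most $M$. So the change in $F$ has squared norm at most $2Mp^2$.

The empty arc behind $z$ has $q_t$-mass distributed as $\min(\mathrm{Exp}(\lambda),1)$. Hence $\mathbb Ep^2\le2\kappa^2/(\eta\lambda)^2$. Applying the inequality pointwise and integrating over $\pi$ gives
$$\mathbb E\|F-\bar F\|_{L^2(\pi)}^2\le\frac{4M\kappa^2}{\eta^2\lambda}.$$
Conditioning on $\Pi\ne\emptyset$ at most doubles this. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{TV}(P^*K,q_t'K)\le\frac{2\kappa}\eta\sqrt{\frac M\lambda}.\tag{4}$$

*Step 3: the recursion.* Let $\bar q=(1-\eta)q_t'K+\eta\pi$. Convexity, data processing with $\mu K=\mu$, and Thm. 2 give
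$$\mathrm{KL}(\mu\|\bar q)\le(1-\eta)\big[\mathrm{KL}(\mu\|q_t)-\mathrm{KL}(q_t'\|q_t)\big]+\eta\,\mathrm{KL}(\mu\|\pi).$$
Since $\log(a/b)\le(a-b)_+/b$, $q_{t+1}\ge\eta\pi$ and $\mu\le\kappa\pi$,
$$\mathrm{KL}(\mu\|q_{t+1})-\mathrm{KL}(\mu\|\bar q)\le\frac\kappa\eta\mathrm{TV}(q_{t+1},\bar q).$$
By (3) and (4), the right side has mean at most $\zeta$. Write $L_t=\mathbb E\,\mathrm{KL}(\mu\|q_t)$ and $G_t=\mathbb E\,\mathrm{KL}(q_t'\|q_t)$. Then
$$L_{t+1}\le(1-\eta)(L_t-G_t)+\eta L_0+\zeta.$$
Induction gives $L_T\le L_0+\zeta/\eta$, which is the first bound. Summing, with $L_0\le\log\kappa$ and $\eta\le\frac12$, gives
$$\frac1T\sum_{t<T}G_t\le2\Big[\Big(\frac1T+\eta\Big)\log\kappa+\zeta\Big].$$
Integrating (2) over an arc, with $0\le g\le\kappa/\eta$, gives $\Delta(q_t',\mu)\le\kappa/(\eta\lambda)$. Pinsker's inequality gives $\Delta(q_t,q_t')\le\sqrt{\mathrm{KL}(q_t'\|q_t)/2}$. The second bound follows by Jensen's inequality. ∎

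**The diffusion example.** Let $\gamma$ be the density of $\mathcal N(0,s^2I)$. By convexity of $1/x$,
$$\phi_z(z')=\int\frac{\gamma(y-z)\gamma(y-z')}{(\pi*\gamma)(y)}\,dy\le\int e^{\langle z-v,\,z'-v\rangle/s^2}\pi(dv)\le e^{D^2/s^2}.$$
This density is symmetric in $z,z'$, so $\pi K=\pi$.

**The label shift example.** Include the label in the sample, so that $\int\phi_z^2\,d\pi=M$. Let $f_c$ be the density of class $c$'s image law relative to the model's image law. Split the circle into $M$ arcs. Using its tag, place an image $x$ uniformly in arc $c$ with probability $f_c(x)/M$. This uses no private labels.

The image marginal of $q_t-\mu$ has density $v=\sum_cb_cf_c$, with $\sum_c|b_c|\le2$. Therefore
$$4\,\mathrm{TV}^2\le\int v^2\,d\pi=\sum_cb_c\int f_cv\,d\pi\le2M\Delta.$$

### A.4 Proof of Thm. 4

By (1), it suffices to treat $\sigma=H=0$. Let $r=d\mu/d\pi$. Draw a voter $X\sim\pi$, and let $Z$ be its choice. Thm. 1, applied given the anchors, shows that $Z\sim\pi$. So for every event $A$,
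$$\Pr[W\in A]-\mu(A)=\mathbb E\big[(r(X)-r(Z))\mathbf 1_A(Z)\big].$$
Since $r(X)-r(Z)$ has mean zero,
$$\mathrm{TV}(\mathrm{Law}(W),\mu)\le\tfrac12\mathbb E|r(X)-r(Z)|\le\|r-f\|_{L^1(\pi)}+\tfrac\Lambda2\,\mathbb E\rho(X,Z).$$

By exchangeability, $(N+1)\,\mathbb E\rho(X,Z)$ is the expected length of the closed clockwise walk through $X,z_1,\dots,z_N$. The nearest anchors of these points occur in tour order. By the triangle inequality, the walk is no longer than the anchor tour plus twice the sum of the distances from the points to their anchors.

The tour has length at most twice that of a minimum spanning tree. Joining each anchor to its nearest predecessor in the order of drawing gives a spanning tree of expected length $\sum_{j<N}\rho_j$. Since $\rho_j$ is nonincreasing,
$$\mathbb E\rho(X,Z)\le2\rho_N+\frac2{N+1}\sum_{j<N}\rho_j\le4\bar\rho_N.$$
This proves the main bound.

For (a), Lipschitz functions are dense in $L^1(\pi)$. Also $\rho_j\to0$ by bounded convergence, since $\pi$-almost every point lies in the support of $\pi$.

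For (b), a cell of mass $p$ contains $a_0$ and none of $a_1,\dots,a_j$ with probability $p(1-p)^j\le1/j$. Hence
$$\rho_j\le\int_0^D\min\{1,(D/t)^k/j\}\,dt\le2Dj^{-1/k},$$
and $\bar\rho_N\le4DN^{-1/k}$. Substituting the stated $N$ finishes the proof. ∎

### A.5 Proof of Thm. 5

**(a)** By (1), it suffices to treat $\sigma=H=0$. Spread mass $\frac12$ equally over $\lceil N/4\rceil$ *heavy* atoms, and mass $\frac12$ equally over $N^3$ *light* atoms. Assign the atoms to fixed distinct points by a uniformly random bijection.

Let $b=1-e^{-2}$. The candidates contain $bN/4+o_P(N)$ distinct heavy atoms and $N/2+o_P(N)$ distinct light atoms. This follows from the means and the Efron–Stein inequality, since changing one candidate changes each count by at most one.

With probability $b/2+o(1)$, the voter's atom is heavy and present among the candidates, in which case it wins. It is light and present with probability $o(1)$. If it is absent, the random bijection makes the winner uniform among the distinct candidate atoms. So the probability that the winner is heavy tends to
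$$\frac b2+\Big(1-\frac b2\Big)\frac b{b+2}=\frac{2b}{b+2}>0.603.$$
This computation does not depend on $d$. For large $N$, some bijection therefore gives probability above $0.6$ to a set of $\mu$-mass $\frac12$.

**(b)** Choose the largest $h\in\{\frac12,\frac14,\frac16,\dots\}$ such that
$$\beta:=\frac{h^{k+1}}{2(k+1)}\le\frac1{20n\epsilon}.$$
Then $h=\Omega_k((n\epsilon)^{-1/(k+1)})$. Divide $\{x_1\le\frac12\}$ into cubes of side $h$, and group them into $J=h^{-k}/4$ pairs.

The *bump* of a cube is the $\ell_\infty$ distance to its complement. It is 1-Lipschitz and has integral $\beta$. Choose one cube from each pair, and add their bumps to $8(1-J\beta)(x_1-\frac12)_+$. The result is an 8-Lipschitz probability density.

Fix a cube $Q$ and the choices in all other pairs. Define three probabilities that the algorithm's output lies in $Q$:

- $a$, when $Q$ is chosen;
- $b$, when its partner is chosen;
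- $p$, when neither is chosen and the density is renormalized.

Either of the first two datasets is obtained from the third by replacing $B\sim\mathrm{Bin}(n,\beta)$ entries, with $B$ independent of the third dataset. A replacement is one removal and one addition. Group privacy gives
$$a\le\mathbb E\big[e^{2\epsilon B}(p+2B\delta)\big],\qquad b\ge\mathbb E\big[e^{-2\epsilon B}p-2B\delta\big].$$
Since $\epsilon\le1$ and $n\beta\epsilon\le\frac1{20}$,
$$\mathbb Ee^{2\epsilon B}\le e^{0.35}<1.5,\qquad \mathbb E[Be^{2\epsilon B}]\le11n\beta,\qquad\mathbb Ee^{-2\epsilon B}\ge0.9.$$
Hence $a\le2b+26n\beta\delta\le2b+\beta/2$.

The correct values of $a$ and $b$ are $\beta$ and $0$, and
$$|a-\beta|+b\ge\max(b,\beta/2-b)\ge\beta/4.$$
Average over all choices and sum over the $2J$ cubes. Some density then has total variation error at least $J\beta/8=h/(64(k+1))$. ∎

### A.6 Proof of Thm. 6

Use $u$ and $w$ from App. A.2. Let $a(v)=\mathbb E[X\mid u(X)=v]$, and let $\tilde a=w*a$ be its circular convolution with $w$. Then $\mathbb E\langle X,Z\rangle=\int_0^1\langle a,\tilde a\rangle$. As in (2), $\tilde a'=\lambda(a-\tilde a)$. By periodicity, the integral equals $\int_0^1\|\tilde a\|^2$.

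Each $\tilde a(v)$ is the mean of a distribution whose density relative to $\mathcal N(0,I_m)$ is at most $\max w\le1+\lambda$. Jensen's inequality gives
$$e^{\|\tilde a(v)\|^2}\le(1+\lambda)\,\mathbb Ee^{\langle\tilde a(v),X\rangle}=(1+\lambda)\,e^{\|\tilde a(v)\|^2/2}.$$
This proves the first claim.

For Euclidean voting, put $s=(z_1+z_2)/2$ and $y=(z_1-z_2)/2$. These are independent $\mathcal N(0,I_m/2)$ vectors, and $Z=s+y\operatorname{sign}\langle y,X-s\rangle$. Therefore
$$\mathbb E\langle X,Z\rangle=\mathbb E\|y\|\cdot\mathbb E\big[\xi_1\operatorname{sign}(\xi_1-\xi_2/\sqrt2)\big]=\Theta(\sqrt m),$$
where $\xi_1,\xi_2$ are independent standard Gaussians. ∎
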